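# The Price of Non-Smoothness in Slowly Varying Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Zhao and Zhou (2023) study two errors in time-varying strongly monotone games: the squared distance to equilibrium and, in common interest games, the excess utility. Their bounds in terms of the gradient variation $V_T$ require smoothness. We show that without smoothness the two errors separate polynomially. Consider bounded gradients and domains, one exact gradient per round, total dimension $n$, and a budget $V_T\le V$ with $1\le V\le T$.

Every algorithm, even a centralized one, can be forced to incur utility error $\Omega(n^{-3}V(T/V)^{(n-1)/(3n)})$. In contrast, for a fixed number of players in fixed dimension, a decentralized algorithm has distance error $\widetilde O(1+V_T)$, which is optimal up to logarithms. For centralized algorithms we also find two minimax rates. The utility error is $\widetilde\Theta(T^{1/3}V^{2/3})$ when $n=\Theta(\log T)$. With a fixed number of players, the distance error is $\widetilde\Theta(\min\{n^2V,T^{2/3}V^{1/3}\})$ in every dimension.

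## 1. Introduction

In a time-varying game, players act repeatedly while their losses change, and each observes only her own gradient. Strong monotonicity gives every round a unique Nash equilibrium, and the goal is to follow it.

Yan et al. (2023) measure change by the equilibrium path length $P_T$, the gradient variation $V_T$ and the gradient variance $W_T$. For non-smooth games they prove a tracking error of $\widetilde O(1+\min\{T^{1/3}P_T^{2/3},W_T\})$. For smooth games they obtain rates involving $V_T$. They state the same guarantees for the utility error in common interest games, and ask for lower bounds.

In the smooth case, contraction arguments already give the optimal dependence $O(1+V_T)$ (Hadiji et al., 2024; see Section 3.1). In the non-smooth case, the best guarantee in terms of $V_T$ that we know is $\widetilde O(1+T^{2/3}V_T^{1/3})$, which follows from $P_T\le\sqrt{TV_T}$. At $V_T=1$, this leaves a gap between a constant and $T^{2/3}$.

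How much of this gap is real depends on the error being measured. For two scalar players and $V_T\le1$, the distance error can be made polylogarithmic, whereas the worst-case utility error is $\Omega(T^{1/6})$. Table 1 collects the results.

**Table 1.** Errors on the non-smooth class $\mathcal G(V)$ of Section 2.3, with $N$ players, total dimension $n$ and $1\le V\le T$. Logarithms are omitted. All lower bounds hold for randomized centralized algorithms.

| Error | Regime | Lower bound | Upper bound |
|---|---|---|---|
| Utility | fixed $n$ | $V(T/V)^{\frac{n-1}{3n}}$ (Thm. 1) | $T^{1/3}V^{2/3}$, centralized (Thm. 4) |
| Utility | $n=\Theta(\log T)$ | $T^{1/3}V^{2/3}$ (Thm. 1) | same, centralized (Thm. 4) |
| Distance | fixed $n$ | $V$ (Thm. 2) | same, **decentralized** (Thm. 3) |
| Distance | fixed $N$, any $n$ | $\min\{n^2V,T^{2/3}V^{1/3}\}$ (Thm. 2) | same, centralized (Thm. 4) |

The decentralized algorithm shows what the players' information permits, and is not meant to be practical. Its power of $\log T$ grows with $N$, it needs the monotonicity constant, and all players must follow it.

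**Techniques.** The utility lower bound hides many steep walls along the route of the equilibrium. Approaching a wall slowly loses time, approaching it quickly causes a costly overshoot, and all walls can be replaced together at little cost in variation. The distance lower bound stores many hard optimization problems in one slowly varying function.

The decentralized algorithm uses a dichotomy: one player's influence on another is either weak enough to ignore or strong enough to carry messages. This lets the players run cutting-plane methods. A penalty that doubles from stage to stage keeps their exploration near the equilibrium, although nobody knows its distance or the current drift.

Section 2 gives the setup, Section 3 the lower bounds and Section 4 the algorithms. Section 5 concludes. Related work and proofs are in the appendices.

## 2. Problem Setup

### 2.1. Games and Algorithms

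There are $N\ge2$ players with compact convex action sets $\mathcal X_i\subset\mathbb R^d$. Put $\mathcal X=\prod_i\mathcal X_i$ and $n=Nd$. In round $t$ they choose $\mathbf x_t\in\mathcal X$. Player $i$ then receives $v_{t,i}(\mathbf x_t)$, the gradient of her loss in her own action. Write $v_t=(v_{t,i})_i$.

**Assumption 1.** The set $\mathcal X$ has diameter $D>0$. Every $v_t$ is continuous, has norm at most $G$, and satisfies $\langle v_t(\mathbf x)-v_t(\mathbf y),\mathbf x-\mathbf y\rangle\ge\|\mathbf x-\mathbf y\|^2$.

A known monotonicity constant $\mu$ reduces to this case by dividing the losses by $\mu$. Note that $D\le2G$. The equilibrium $\mathbf x_t^\star$ is characterized by $\langle v_t(\mathbf x_t^\star),\mathbf x-\mathbf x_t^\star\rangle\ge0$ for all $\mathbf x\in\mathcal X$. The distance tracking error is
$$\mathrm{Dist}=\sum_{t=1}^T\|\mathbf x_t-\mathbf x_t^\star\|^2.$$

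A *centralized* algorithm observes all of $v_t(\mathbf x_t)$. In a *decentralized* algorithm, each player observes only her own feedback. She knows her index, her action set, the round number and $N,d,T,G,D$, but never sees other players' actions.

The notation $\widetilde O$ hides powers of $\ell=\ln(nT(2+G/D))$. We write $\Pi$ for Euclidean projection and $\operatorname{sgn}(z)=z/\|z\|$, with $\operatorname{sgn}(0)=0$.

### 2.2. Non-Stationarity Measures

Let $\|\cdot\|_{\mathcal X}$ be the supremum of the Euclidean norm over $\mathcal X$, and let $\bar v$ be the average of the $v_t$. Define
$$V_T=\sum_{t\ge2}\|v_t-v_{t-1}\|_{\mathcal X}^2,\qquad P_T=\sum_{t\ge2}\|\mathbf x_t^\star-\mathbf x_{t-1}^\star\|,\qquad W_T=\sum_t\|v_t-\bar v\|_{\mathcal X}.$$
Strong monotonicity gives
$$\langle v_t(\mathbf x),\mathbf x-\mathbf x_t^\star\rangle\ge\|\mathbf x-\mathbf x_t^\star\|^2,\qquad \|\mathbf x_t^\star-\mathbf x_s^\star\|\le\|v_t-v_s\|_{\mathcal X}.\tag{2.1}$$

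### 2.3. Common Interest Games

If all players share a loss $u_t$, then $u_t$ is 1-strongly convex and $\mathbf x_t^\star$ minimizes it. The utility tracking error is
$$\mathrm{Util}=\sum_{t=1}^T\big(u_t(\mathbf x_t)-u_t(\mathbf x_t^\star)\big).$$
Each summand is at least $\frac12\|\mathbf x_t-\mathbf x_t^\star\|^2$.

Let $\mathcal G(V)$ be the class of common interest sequences in which each $\mathcal X_i$ is the unit ball, Assumption 1 holds with $G=\sqrt N+2$, and $V_T\le V$. These losses are continuously differentiable. "Non-smooth" means that no Lipschitz constant is imposed on their gradients.

## 3. Lower Bounds for Non-Smooth Games

### 3.1. Reviewing the Smooth Case

Suppose the $v_t$ are $L$-Lipschitz, and treat $L,G,D$ as constants. Projected gradient play has $\mathrm{Dist}=O(1+\sum_t\|\mathbf x_t^\star-\mathbf x_{t-1}^\star\|^2)$ (Hadiji et al., 2024, Theorem 2.1). By (2.1), this is $O(1+V_T)$.

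The utility error behaves in the same way. A projected step of size $1/L$ multiplies the optimality gap by at most $1-1/L$. Replacing $u_t$ by $u_{t+1}$ increases the square root of the gap by at most $\sqrt2\|v_{t+1}-v_t\|_{\mathcal X}$. Hence $\mathrm{Util}=O(1+V_T)$.

Order $V$ is necessary. Take $u_t(\mathbf x)=\frac12\|\mathbf x\pm\frac12\sqrt{V/T}\,\mathbf e_1\|^2$ with independent uniform signs. These sequences lie in $\mathcal G(V)$ and force
$$\mathbb E[\mathrm{Dist}]\ge V/4,\qquad \mathbb E[\mathrm{Util}]\ge V/8.\tag{3.1}$$

### 3.2. Utility Tracking Needs Smoothness

**Theorem 1 (Main Lower Bound).** *There is an absolute constant $c>0$ with the following property. For all $N\ge2$, $d\ge1$, $1\le V\le T$ and every randomized centralized algorithm, some sequence in $\mathcal G(V)$, fixed before play, satisfies*
$$\mathbb E[\mathrm{Util}]\ge\frac{c}{n^3}\,V\Big(\frac TV\Big)^{\frac{n-1}{3n}}.$$
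*This holds even if the algorithm also observes $u_t(\mathbf x_t)$.*

To see where the exponent comes from, consider a wall whose position is uncertain by $h$. Approaching it in $m$ steps costs about $mh^2$ through lag and $h/m$ through overshoot. These costs balance at $h\approx m^{-2}$, which corresponds to an equilibrium moving at speed about $m^{-3}$. A route of constant length can visit about $m^{2-2/n}$ independent walls, and the budget permits $m\approx(T/V)^{1/6}$. The proof is in Appendix B.1.

### 3.3. Distance Tracking Pays for Dimension

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $N\ge2$, $d\ge1$, $1\le V\le T$ and every randomized centralized algorithm, some sequence in $\mathcal G(V)$, fixed before play, satisfies*
$$\mathbb E[\mathrm{Dist}]\ge c\min\{n^2V,\;T^{2/3}V^{1/3}\}.$$

The proof is in Appendix B.2.

**Remark 1.** These sequences have $P_T\le\sqrt{TV}$. Thus no bound independent of $d$ can improve on the order $T^{1/3}P_T^{2/3}$ of Yan et al. (2023), even for slowly varying common interest games.

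## 4. Fast Rates without Smoothness

Our algorithms use accuracy certificates in the sense of Nemirovski et al. (2010). Appendix C.1 proves the version we need.

**Lemma 1.** *Let $Y\subset\mathbb R^{n'}$ be compact and convex with diameter at most $D'$, and let $S\ge3n'\ln(2+G'D'/\varepsilon')$. There is a deterministic procedure that chooses $y_1,\dots,y_S\in Y$ and receives, after each $y_s$, an arbitrary vector $g_s$ of norm at most $G'$. It then returns a probability vector $\lambda$ such that*
$$\sum_s\lambda_s\langle g_s,y_s-p\rangle\le\varepsilon'\quad\text{for all }p\in Y.$$

### 4.1. Cutting Planes from Private Gradients

The basic subroutine is an *attempt*. Attempts with a common tolerance $\theta$ form a *stage*. Player $i$ has a private center $c_i\in\mathcal X_i$ and a private radius $r_i$, which never decreases during a stage. Put
$$Y_i=\{x\in\mathcal X_i:\|x-c_i\|\le r_i\},\qquad R_0=D/T,\qquad\eta=\frac\theta{4N},\qquad\varepsilon=\theta R_0.$$
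Her *observation* is her feedback plus the penalty $8\theta\operatorname{sgn}(x_i-c_i)$. Its norm is at most $\bar G=G+8\theta$.

**Tables.** In each attempt, player $i$ keeps a list $x_i(0),\dots,x_i(S)$, initially all equal to $c_i$. A *sweep* plays $\mathbf x(\mathbf a)=(x_i(a_i))_i$ for every index profile $\mathbf a\in\{0,\dots,S\}^N$, in a fixed order. The last sweep of the attempt is its *table*.

For $j\ne i$, draw an edge $j\to i$ if an earlier table of the stage contains a *witness*. A witness is a pair of index profiles that differ only in coordinate $j$ and at which $i$'s observations differ by more than $4\eta$. The *ancestors* of $i$ are the players with a directed path to $i$, including herself.

**Messages.** To broadcast a bit from $j$, the players go through every earlier table of the stage and every pair of index profiles differing only in coordinate $j$. For each pair, the others replay their actions, and $j$ replays the first or second of her two actions according to the bit. If $j\to i$, then $i$ decodes at her witness by choosing the nearer recorded observation.

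A *flood* consists of $N-1$ passes in which each player broadcasts all the messages she holds, in a fixed-length format.

**One attempt** proceeds as follows.

1. Flood the lists of in-neighbors. Each player learns the strongly connected components of her ancestors and their depths. The depth of a component is the number of components on a longest chain ending there.

2. For $\nu=1,\dots,N$, every component $C$ of depth $\nu$ runs Lemma 1 on $\{(z_i)_{i\in C}:\|z_i\|\le D\}$ with accuracy $\varepsilon/(2N)$. It answers its $s$-th query $z^s$ in three steps.
   - Each $i\in C$ sets $x_i(s)=\Pi_{Y_i}(c_i+z_i^s)$. All players then sweep.
   - Each $i\in C$ computes an average $h_i^s$ of her observations in this sweep. In the average, $C$ uses index $s$, non-ancestors use index $0$, and every other ancestor component $C'$ independently draws one common index from $\lambda^{C'}$.
   - She rounds $h_i^s+\bar G\operatorname{sgn}(c_i+z_i^s-x_i(s))$ to accuracy $\varepsilon/(4ND)$. The rounded vectors are flooded and form the answer.

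   Afterwards, $C$ and its descendants compute the resulting weights $\lambda^C$.

3. Sweep once more. Player $i\in C$ outputs $\bar x_i=\sum_s\lambda^C_sx_i(s)$ and $\bar g_i=\sum_s\lambda^C_sh_i^s$.

Drift may corrupt messages. A player who decodes inconsistent information leaves her list unchanged, sends dummy messages and outputs $(c_i,0)$. In all cases the schedule is fixed and her actions lie in $Y_i$.

Call an attempt *good* if its table creates no new edge. Fewer than $N^2$ attempts per stage fail to be good.

**Lemma 2.** *Suppose $\|v_t-v\|_{\mathcal X}\le\eta$ throughout a stage, and let $F_i(\mathbf x)=v_i(\mathbf x)+8\theta\operatorname{sgn}(x_i-c_i)$. For every good attempt there is a finitely supported random pair $(\mathbf x,\mathbf g)$ with mean $(\bar{\mathbf x},\bar{\mathbf g})$ such that $\mathbf x\in Y=\prod_iY_i$, $\|g_i-F_i(\mathbf x)\|\le\theta$ for all $i$, and*
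$$\mathbb E\langle\mathbf g,\mathbf x-\mathbf p\rangle\le\theta R_0\quad\text{for all }\mathbf p\in Y.\tag{4.1}$$

### 4.2. Keeping Exploration Local

Every round spent exploring or signaling counts toward the error, so radii must grow only when necessary. After an attempt, player $i$ *complains* if some $p_i\in\mathcal X_i$ satisfies
$$\langle\bar g_i,p_i\rangle<\min_{y\in Y_i}\langle\bar g_i,y\rangle-\theta\|p_i-c_i\|.\tag{4.2}$$

Set $\kappa=1/(768N)$, $R_k=2^kR_0$ and $\theta_k=\kappa^2R_k$. Let $\bar k=O(\ell)$ be the least $k$ with $R_k\ge32ND$ and $\theta_k\ge8NG$. For these tolerances, a common $S=O(n\ell)$ suffices in every use of Lemma 1.

**Algorithm 1 (one epoch for player $i$).** The first center is arbitrary.

1. Set $r_i=R_0$.
2. For $k=0,\dots,\bar k$, run a stage of $J=4N^3\bar k$ attempts with tolerance $\theta_k$.
   - If $r_i<R_k$ and she has complained $N^2$ times in this stage at her current radius, she doubles $r_i$.
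   - At the end, let $y_i^k$ be one of her $J$ outputs $\bar x_i$ that is within $2\kappa R_k$ of more than half of them. If there is none, let $y_i^k=c_i$.
3. Start from $y_i^{\bar k}$. For $k=\bar k-1,\dots,0$, move toward $y_i^k$ until reaching it or covering distance $9\kappa R_k$. The resulting point is the next center. This step uses no rounds.

**Theorem 3.** *Under Assumption 1, if all players run Algorithm 1, then on every sequence of games*
$$\mathrm{Dist}\le(n\ell)^{O(N)}\,(D^2+V_T).$$
*The algorithm is deterministic and decentralized, and does not need $V_T$.*

Lemma 2 and Theorem 3 are proved in Appendices C.2 and C.3.

**Remark 2.** Since $V_T=O(GW_T)$, Theorem 3 recovers the bound $\widetilde O(1+W_T)$ for fixed $N,d,G,D$. It does not subsume the path-length bound, because a game can change rapidly while its equilibrium stays still.

### 4.3. Matching the Lower Bounds

A centralized learner can approach each query gradually and stop after a small overshoot.

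**Algorithm 2 (one epoch, with center $\mathbf c$ and integer $m\ge1$).** The first center is arbitrary. Run Lemma 1 on $\mathcal X$ with accuracy $D^2/T^2$ and $S=O(n\ell)$. Answer the query $\mathbf y_s$ as follows.

1. Play $\mathbf c+(1+1/m)^{-j}(\mathbf y_s-\mathbf c)$ for $j=\lceil m\log_2T\rceil,\dots,0$. Stop early if the feedback has positive inner product with $\mathbf y_s-\mathbf c$.
2. Let $\mathbf z_s$ be the last point of this walk, and answer with its feedback $\mathbf g_s$. Play $\mathbf c$ in the unused rounds.

The next center is $\sum_s\lambda_s\mathbf z_s$.

**Theorem 4.** *Suppose Assumption 1 holds. In (ii) and (iii), suppose also that a bound $V\in[1,T]$ on $V_T$ is known.*

*(i) Algorithm 2 with $m=1$ has $\mathrm{Dist}\le\widetilde O(nD^2+n^2V_T)$.*

*(ii) In common interest games, Algorithm 2 with $m=\lceil(T/V)^{1/6}\rceil$ has*
$$\mathrm{Util}\le\widetilde O\big((n^2+nG+nGD)\,T^{1/3}V^{2/3}\big).$$

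*(iii) Restarted projected gradient play has $\mathrm{Dist}\le O\big((1+G^2\ln(2T))\,T^{2/3}V^{1/3}\big)$.*

The proof is in Appendix C.4. Part (iii) is a standard argument, included for its independence of the dimension. Combining Theorems 1, 2 and 4 gives the following.

**Corollary 1.** *Let $1\le V\le T$. Over $\mathcal G(V)$, the minimax utility error of centralized algorithms is $\widetilde\Theta(T^{1/3}V^{2/3})$ when $n=\Theta(\log T)$. For fixed $N$ and every $d$, their minimax distance error is $\widetilde\Theta(\min\{n^2V,T^{2/3}V^{1/3}\})$.*

## 5. Conclusion and Future Directions

Under a gradient-variation budget and in fixed dimension, removing smoothness costs only logarithmic factors in distance error, even for decentralized players. It costs a polynomial factor in utility error, even for a centralized learner.

Three questions remain open. For fixed $n$, we have only placed the exponent of $T/V$ in the utility error between $(n-1)/(3n)$ and $1/3$. We do not know whether decentralized players can reach the rate of Theorem 4(ii). Finally, the exponential dependence on $N$ in Theorem 3 may be avoidable.

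## A. Related Work

**Tracking and lower bounds.** The model is that of Duvocelle et al. (2023) and Yan et al. (2023). The contraction analysis of Hadiji et al. (2024) extends that of Mokhtari et al. (2016). For non-Lipschitz operators it uses resolvents, which a single gradient evaluation does not provide.

The lower bounds of Besbes et al. (2015) concern variation of function values. The optimality in Baby and Wang (2022) concerns arbitrary comparators. Neither gives a bound for equilibria under a budget on $V_T$. Example (3.1) is essentially that of Zhang et al. (2017).

**Gradient variation.** Regret bounds in terms of $V_T$ go back to Chiang et al. (2012), and recent versions for games still assume smoothness (Yu and Zhao, 2026). Yang et al. (2014) discuss why first-order methods need this assumption in general. Theorems 2 and 3 show that, for distance tracking, a polynomial obstruction requires growing dimension.

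**Borrowed ideas.** Cutting disjoint caps from a ball is a classical packing construction (Dudley, 1974). Search with an expensive overshoot is familiar from pricing (Kleinberg and Leighton, 2003). Theorem 2 builds on the max-of-linear functions of Nemirovski and Yudin (1983) and the string-guessing argument of Braun et al. (2017).

Signaling through play is common in multiplayer bandits (Boursier and Perchet, 2019). The treatment of constraints in Section 4.1 follows Cutkosky and Orabona (2018). The last step of Algorithm 1 is in the spirit of Lepski (1990). Appendix C.4 uses the merit function of Nesterov and Scrimali (2011).

## B. Analysis for Section 3

In both proofs we draw a random sequence independently of the algorithm's coins. Averaging then yields a fixed sequence.

### B.1. Proof of Theorem 1

**Parameters.** Let
$$m=\lceil(T/V)^{1/6}\rceil,\qquad h=\frac1{128nm^2},\qquad\delta=\frac{4h}m=\frac1{32nm^3},$$
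$$q=\lceil m^{2/n}\rceil\le m,\qquad\beta=\frac1{2q\sqrt n},\qquad R=\frac{q^2}{m^2}\le1,\qquad M=\lceil m^2/q\rceil\le q^{n-1}.$$
Then $R\beta^2=32h$. If $8/\delta>T$, then $T=O(n^2)$ and (3.1) proves the theorem. So assume $8/\delta\le T$.

**The walls.** Take the first $M$ points $y$ of a path that visits the grid $\beta\{0,\dots,q-1\}^{n-1}$ by steps between neighbors, without repetition. Each has $\|y\|\le1/2$. Lift them to the unit vectors $\mathbf w_k=(y,\sqrt{1-\|y\|^2})$. These vectors are $\beta$-separated, consecutive ones are at most $2\beta$ apart, and their last coordinates are at least $\sqrt3/2$. Define
$$B=\{\mathbf z-\rho\mathbf e_n:\|\mathbf z\|\le R,\ \rho\ge0\},\qquad s_k(\mathbf x)=\langle\mathbf w_k,\Pi_B\mathbf x\rangle-(R-3h).$$
Say that $\mathbf x$ *probes* wall $k$ if $s_k(\mathbf x)>0$. No point probes two walls, since for $\mathbf x\in B$ and $k\ne l$,
$$\Big\langle\frac{\mathbf w_k+\mathbf w_l}2,\mathbf x\Big\rangle\le R\sqrt{1-\beta^2/4}\le R-4h.$$

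Draw $\omega_1,\dots,\omega_M$ independently and uniformly from $(0,3h]$. Put
$$K=\{\mathbf x\in B:s_k(\mathbf x)\le\omega_k\text{ for all }k\},\qquad H(\mathbf x)=\psi(\operatorname{dist}(\mathbf x,K)),$$
where $\psi(s)=s^2/(2h^2)$ for $s\le h^2$ and $\psi(s)=s-h^2/2$ otherwise. The function $H$ is convex, continuously differentiable and 1-Lipschitz. Its value and gradient at $\mathbf x$ are determined by $\mathbf x$ and $\Pi_K\mathbf x$.

We need the following fact:

> If $s_k(\mathbf x)\le\omega_k$, deleting the $k$-th constraint of $K$ does not change $\Pi_K\mathbf x$.

This is clear if $\Pi_B\mathbf x\in K$. Otherwise $\Pi_B\mathbf x$ violates some constraint $l\ne k$. The projection of $\mathbf x$ onto $B\cap\{s_l\le\omega_l\}$ then satisfies $s_l=\omega_l>0$. It therefore probes no other wall and lies in $K$, so it is the projection with or without constraint $k$.

**The sequence.** Let
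$$u_t(\mathbf x)=\tfrac12\|\mathbf x-\mathbf b_t\|^2+\alpha_tH(\mathbf x).$$
A block begins and ends with $(\mathbf b,\alpha)=(-\mathbf e_n,0)$. In each round only one of $\mathbf b,\alpha$ changes, by at most $\delta$, according to this schedule.

1. Raise $\alpha$ to $1$.
2. For $k=1,\dots,M$, move $\mathbf b$ straight to $(R-4h)\mathbf w_k$ and perform *excursion $k$*: move to $R\mathbf w_k$ in $m$ rounds, wait there for $m$ rounds, and return in $m$ rounds.
3. Move $\mathbf b$ straight to $-\mathbf e_n$, then lower $\alpha$ to $0$.

The segments between excursions have total length at most $2\beta R(M-1)\le1$. The block therefore takes at most $7/\delta+4m^3\le8/\delta$ rounds, and we pad it to this length. Repeat it with fresh $\omega_k$ as often as fits, then stay idle. We have $V_T\le T\delta^2\le V$ and $\|\nabla u_t\|\le\sqrt N+2$ on $\mathcal X$.

The unconstrained minimizer of $u_t$ lies on the segment from $\mathbf b_t$ to $\Pi_K\mathbf b_t$. Outside the excursions it equals $\mathbf b_t\in K$. During excursion $k$ it is $\rho\mathbf w_k$ for some $\rho\in[R-4h,R]$. In either case it lies in $\mathcal X$ and so equals $\mathbf x_t^\star$. Moreover:

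- Outside excursion $k$, we have $s_k(\mathbf x_t^\star)\le-h$.
- During the wait in excursion $k$, we have $s_k(\mathbf x_t^\star)\ge\omega_k$.
- In every round, $u_t(\mathbf x_t^\star)\le\frac12\operatorname{dist}(\mathbf b_t,K)^2\le\frac92h^2$.

Since $s_k$ is 1-Lipschitz, probing wall $k$ outside excursion $k$ costs at least $h^2/2$ in utility error. When $\alpha_t<1$, the equilibrium is $-\mathbf e_n$ and any probe costs at least $3/8$.

**The cost of one wall.** In a given block, charge to wall $k$ the error of every round that probes it or belongs to its excursion. Each round is charged at most twice. We claim that the charge is at least $mh^2/2$ with probability at least $1/6$.

Fix the algorithm's coins and all random variables except this $\omega_k$. Consider the *reference run* in which constraint $k$ is deleted in this block. By the fact above, the real run plays the same points up to and including the first round with $s_k(\mathbf x_t)>\omega_k$. Let $t^\circ$ be the first round of the block in which the reference run has $s_k(\mathbf x_t)\ge h$.

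*Case 1: there is no such round.* If $\omega_k\ge2h$, the runs agree throughout the block, and each of the $m$ waiting rounds costs at least $h^2/2$.

*Case 2: up to $t^\circ$, the reference run probes wall $k$ more than $4m$ times, or probes it while $\alpha_t<1$.* If $\omega_k\ge h$, the real run makes the same probes. Either at least $m$ of them lie outside excursion $k$, or one costs at least $3/8\ge mh^2/2$.

*Case 3: otherwise.* If $\omega_k<h$, the first round with $s_k(\mathbf x_t)>\omega_k$ is one of at most $4m$ fixed probes, and it has $\alpha_t=1$. Except for a set of values of $\omega_k$ of length at most $4m\cdot h/(8m)=h/2$, this probe has $s_k(\mathbf x_t)-\omega_k\ge h/(8m)$. So with probability at least $1/6$, it costs at least
$$\frac h{8m}-\frac{h^2}2-\frac{9h^2}2=(16nm-5)h^2\ge\frac{mh^2}2.$$

This proves the claim. There are at least $T\delta/16$ blocks, $M\ge m^{2-2/n}/2$, and $T/V\le m^6\le64T/V$. Hence
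$$\mathbb E[\mathrm{Util}]\ge\frac{T\delta}{16}\cdot\frac{Mmh^2}{24}=\Omega\Big(\frac{T\,m^{2-2/n}}{n^3m^6}\Big)=\Omega\Big(\frac V{n^3}\Big(\frac TV\Big)^{\frac{n-1}{3n}}\Big).\qquad\blacksquare$$

### B.2. Proof of Theorem 2

Let $q$ be the largest multiple of $4$ not exceeding $\min\{\sqrt{n-1},(T/V)^{1/6}\}$. If $q=0$, then (3.1) suffices. Otherwise set
$$\gamma=\frac{q^3}{160}\sqrt{V/T}\le\frac1{160},\qquad\tau=\frac{q^2}{16},\qquad z_k=\frac{3\gamma k}q.$$
Call the first coordinate of $\mathbf x$ $z$, and the next $q^2$ coordinates $y_i$. With $q^3$ independent uniform signs $\sigma_{ki}$, define
$$H_\sigma(\mathbf x)=\max_{k\in[q],\,i\in[q^2]}\big\{z_kz-\tfrac12z_k^2+\gamma\sigma_{ki}y_i\big\},\qquad u_t(\mathbf x)=\tfrac12\|\mathbf x-b_t\mathbf e_1\|^2+\alpha_tH_\sigma(\mathbf x).$$
The function $H_\sigma$ is $4\gamma$-Lipschitz. We first work with subgradients and make it differentiable at the end.

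**Minimizers.** If $\alpha_t=1$ and $b_t=2z_k$, the minimizer has $z=z_k$, $y_i=-\gamma\sigma_{ki}/q^2$, and all other coordinates zero. Indeed, at this point all pieces in row $k$ equal $z_k^2/2-\gamma^2/q^2$. Every other piece is at most $z_k^2/2-9\gamma^2/(2q^2)+\gamma^2/q^2$, which is smaller. The average gradient of row $k$ cancels the gradient of the quadratic.

**The sequence.** A block has $4q\tau=q^3/4\le T$ rounds. All changes within a step are linear in time.

1. With $b=0$, raise $\alpha$ from $0$ to $1$ in $q\tau$ rounds.
2. For $k=1,\dots,q$, move $b$ to $2z_k$ in $\tau$ rounds and wait for $\tau$ rounds.
3. Return both $b$ and $\alpha$ to zero in $q\tau$ rounds.

Repeat with fresh signs as often as fits, then stay idle. Gradients change by at most $10\gamma/(q\tau)=\sqrt{V/T}$ per round.

**Information.** At a query, order the $2q^3$ possible affine pieces by decreasing value, breaking ties in a fixed way. Inspect the corresponding signs in this order until a piece present in $H_\sigma$ is found. Use its gradient in the answer, and reveal all inspected signs.

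Each newly inspected sign ends the search with probability $1/2$. A query therefore reveals at most two new signs in expectation, and unrevealed signs remain conditionally uniform. In expectation, at least $q^3/2$ signs remain unrevealed after the block.

Each unrevealed sign of row $k$ contributes at least $\gamma^2/q^4$ to the conditional expected error in each waiting round for $k$. A block thus costs at least $\tau\gamma^2/(2q)$ in expectation. Full blocks cover at least half the rounds, so
$$\mathbb E[\mathrm{Dist}]\ge\frac{T\gamma^2}{16q^2}=\Omega(q^4V)=\Omega\big(\min\{n^2V,T^{2/3}V^{1/3}\}\big).$$

**Differentiability.** Replace $H_\sigma$ by $H_\sigma(\cdot+\xi)$, with $\xi$ uniform in a small ball. The argument above holds for every $\xi$, with distances measured to the old minimizers.

Fix the algorithm's coins. Each answer is a known quadratic gradient plus one of finitely many vectors. The possible queries therefore lie in a finite set that does not depend on $\sigma$ or $\xi$. For almost every $\xi$, all the shifted functions are affine near all these points. Convolving them with a smooth probability kernel of sufficiently small radius then leaves the run unchanged.

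Let the kernel radius tend to zero and apply bounded convergence over the coins and $\xi$. By strong convexity, the minimizers move arbitrarily little when the shift and the radius are small. The bounds on gradients and variation are preserved. Thus half the lower bound holds for a sequence in $\mathcal G(V)$. ∎

## C. Analysis for Section 4

### C.1. Proof of Lemma 1

Work in the affine hull of $Y$. If some $\langle g_s,\cdot\rangle$ is constant on $Y$, put all weight on that $s$. Otherwise let $y_s$ be the centroid of
$$Y_s=\{p\in Y:\langle g_r,y_r-p\rangle\ge0\text{ for all }r<s\}.$$
A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). Hence $Y_{S+1}$ has relative volume less than $e^{-S/3}\le\alpha^{n'}$, where $\alpha=(2+G'D'/\varepsilon')^{-1}$.

If some $p\in Y$ had $\min_s\langle g_s,y_s-p\rangle>\varepsilon'$, then $Y_{S+1}$ would contain $(1-\alpha)p+\alpha Y$, a contradiction. The minimax theorem now supplies $\lambda$. ∎

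### C.2. Proof of Lemma 2

Every observation is within $\eta$ of $F_i$. At a witness, a fresh observation is therefore within $2\eta$ of the correct record and more than $2\eta$ from the other. So each flood correctly delivers to every player the messages of all her ancestors.

Let each component $C$ independently draw one common index from $\lambda^C$. Call the resulting profile $\mathbf a$, and put $\mathbf x=\mathbf x(\mathbf a)$. Obtain $\mathbf a^{(i)}$ by setting the indices of $i$'s non-ancestors to $0$. Let $g_i$ be her observation at $\mathbf a^{(i)}$ in the sweep where she computed $h_i^{a_i}$. All actions in that profile were already final. By construction, $\mathbb E[g_i\mid a_i=s]=h_i^s$, which gives the stated means.

Because the attempt is good, changing one non-ancestor's index changes $i$'s entry in the table by at most $4\eta$. Comparing with the table at $\mathbf a^{(i)}$ and at $\mathbf a$ gives
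$$\|g_i-F_i(\mathbf x)\|\le3\eta+4(N-1)\eta\le\theta.$$

For $p_i\in Y_i$ and $w=c_i+z_i^s$, the projection inequality gives $\langle\operatorname{sgn}(w-x_i(s)),w-p_i\rangle\ge\|w-x_i(s)\|$. Since $\|h_i^s\|\le\bar G$,
$$\langle h_i^s,x_i(s)-p_i\rangle\le\big\langle h_i^s+\bar G\operatorname{sgn}(w-x_i(s)),\ z_i^s-(p_i-c_i)\big\rangle.$$
Average with the weights $\lambda^C$ and sum over players. Lemma 1 contributes at most $\varepsilon/(2N)$ per component, and rounding contributes at most $\varepsilon/(2N)$ per player. This proves (4.1). ∎

### C.3. Proof of Theorem 3

A sweep takes $(S+1)^N$ rounds, and a bit takes at most $J(S+1)^{N+1}$. An epoch contains a number of sweeps and bits polynomial in $n\ell$, so its length is $\Lambda=(n\ell)^{O(N)}$. Extend the sequence of games constantly after round $T$.

Fix an epoch. Let $v$ and $\mathbf x^\star$ belong to its first round. Let $\Delta\le2G$ be the maximum of $\|v_t-v\|_{\mathcal X}$ over the epoch and the following round. Translate coordinates so that $\mathbf c=0$, and write
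$$|\mathbf x|=\sum_i\|x_i\|,\qquad\rho=|\mathbf x^\star|.$$
Let $k^*$ be the least $k$ with $R_k\ge16(\rho+R_0)$ and $\theta_k\ge4N\Delta$. Then $4\le k^*\le\bar k$ and
$$R_{k^*}\le32(\rho+R_0)+8N\Delta/\kappa^2.\tag{C.1}$$
Lemma 2 applies in all stages $k\ge k^*$. In Steps 1 and 2, fix a good attempt in such a stage, with its pair $(\mathbf x,\mathbf g)$.

**Step 1: extending the certificate.** Call $\mathbf p\in\mathcal X$ *admissible* if $p_i\in Y_i$ for every complaining player $i$. For such $\mathbf p$, (4.1) and (4.2) give $\mathbb E\langle\mathbf g,\mathbf x-\mathbf p\rangle\le\theta R_0+\theta|\mathbf p|$. Convexity of the norm gives
$$\langle\mathbf g,\mathbf x-\mathbf p\rangle\ge\langle v(\mathbf x),\mathbf x-\mathbf p\rangle+8\theta(|\mathbf x|-|\mathbf p|)-\theta(|\mathbf x|+|\mathbf p|).$$
Hence, for admissible $\mathbf p$,
$$\mathbb E\langle v(\mathbf x),\mathbf x-\mathbf p\rangle+7\theta\,\mathbb E|\mathbf x|\le10\theta|\mathbf p|+\theta R_0.\tag{C.2}$$

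**Step 2: a player with $r_i\ge8(\mathbb E|\mathbf x|+R_0)$ does not complain.** Let $(\mathbf x',\mathbf g')$ be an independent copy of the pair. Since $F$ is monotone,
$$\mathbb E\langle\mathbf g,\mathbf x-\bar{\mathbf x}\rangle=\tfrac12\mathbb E\langle\mathbf g-\mathbf g',\mathbf x-\mathbf x'\rangle\ge-2\theta\,\mathbb E|\mathbf x|.$$
Apply (4.1) to $\bar{\mathbf x}$ with its $i$-th block replaced by any $y\in Y_i$. This yields
$$\langle\bar g_i,\bar x_i-y\rangle\le\theta R_0+2\theta\,\mathbb E|\mathbf x|\le\theta r_i/4.$$
For $p_i\in\mathcal X_i\setminus Y_i$, choose $y=(1-\alpha)\bar x_i+\alpha p_i$ with $\alpha=r_i/(2\|p_i\|)$. This point lies in $Y_i$ because $\|\bar x_i\|\le r_i/8$. Therefore $\langle\bar g_i,\bar x_i-p_i\rangle\le\theta\|p_i\|/2$. As $\bar x_i\in Y_i$, this rules out (4.2).

**Step 3: most attempts are accurate.** Call an attempt in stage $k\ge k^*$ *settled* if it is good and no player with $r_i<R_k$ complains. Each player makes at most $N^2\bar k$ such complaints per stage. Fewer than $N^3\bar k+N^2\le J/2$ attempts are therefore unsettled.

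In a settled attempt, $\mathbf x^\star$ is admissible, because $\rho\le R_k$. By (2.1) and (C.2),
$$\mathbb E|\mathbf x|\le2\rho+R_0,\qquad\|\bar{\mathbf x}-\mathbf x^\star\|^2\le\theta_k(10\rho+R_0)\le\kappa^2R_k^2.\tag{C.3}$$
Step 2 now shows that players with $r_i=R_k$ do not complain either. So in a settled attempt, (C.2) holds for every $\mathbf p\in\mathcal X$. The majority rule and (C.3) also give
$$\|y_i^k-x_i^\star\|\le3\kappa R_k\qquad(k\ge k^*).\tag{C.4}$$

**Step 4: radii stay small.** Let $\mathbf x^\circ$ be the random point of a settled attempt in stage $k^*$, with tolerance $\theta^\circ$. Let $\mathbf x$ be the random point of a good attempt in a later stage, drawn independently, with tolerance $\theta\ge2\theta^\circ$.

Radii never decrease within an epoch, so $\mathbf x^\circ$ is admissible for the later attempt. Apply (C.2) to each attempt with the other's point as comparator, and add. By monotonicity, the terms containing $v$ have a nonnegative sum. Thus
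$$7\theta\,\mathbb E|\mathbf x|\le10\theta\,\mathbb E|\mathbf x^\circ|+10\theta^\circ\,\mathbb E|\mathbf x|+2\theta R_0,$$
and so $\mathbb E|\mathbf x|\le5\,\mathbb E|\mathbf x^\circ|+R_0\le10\rho+6R_0$.

By Step 2, a player with $r_i\ge5R_{k^*}$ cannot complain in such an attempt. Every doubling requires $N^2$ complaints at the same radius in one stage, and at least one of them occurs in a good attempt. Through stage $k^*$, the cap keeps $r_i\le R_{k^*}$ whether or not messages are corrupted. Hence $r_i\le10R_{k^*}$ throughout the epoch, and every round satisfies
$$\|\mathbf x_t-\mathbf x_t^\star\|\le11NR_{k^*}+\Delta.\tag{C.5}$$

**Step 5: centers contract.** By (C.4), $\|y_i^{k+1}-y_i^k\|\le9\kappa R_k$ for $k^*\le k<\bar k$. The last step of Algorithm 1 therefore reaches $y_i^{k^*}$, and afterwards moves at most $9\kappa R_{k^*}$. The next center $\mathbf c'$ satisfies
$$|\mathbf c'-\mathbf x^\star|\le12N\kappa R_{k^*}=R_{k^*}/64.$$

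Index the epochs by $j$. By (C.1) and (2.1),
$$\rho_{j+1}\le\tfrac12(\rho_j+R_0)+O(N^3)\Delta_j.$$
Cauchy–Schwarz gives $\sum_j\Delta_j^2\le\Lambda V_T$. Squaring the recursion and summing yields $\sum_j\rho_j^2=O(ND^2+N^6\Lambda V_T)$. Finally, (C.1) and (C.5) give
$$\mathrm{Dist}=O(N^3\Lambda D^2+N^8\Lambda^2V_T).\qquad\blacksquare$$

### C.4. Proof of Theorem 4

An epoch of Algorithm 2 has length $\Lambda=S(\lceil m\log_2T\rceil+1)=\widetilde O(nm)$.

Fix an epoch after the first. Its center is $\mathbf c=\sum_s\lambda_s\mathbf z_s$, where the $\mathbf z_s$ come from the preceding epoch. The stopping rule ensures $\langle\mathbf g_s,\mathbf y_s-\mathbf z_s\rangle\ge0$. So the certificate of Lemma 1 remains valid with $\mathbf z_s$ in place of $\mathbf y_s$.

Let $\Gamma$ be the largest $\|v_t-v_{t'}\|_{\mathcal X}$ over these two epochs, and put $E^2=2D^2/T^2+\Gamma^2$. Since $\Gamma r-r^2/2\le\Gamma^2/2$ for all $r$, every round $t$ of the current epoch and every $\mathbf p\in\mathcal X$ satisfy
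$$\sum_s\lambda_s\Big(\langle v_t(\mathbf z_s),\mathbf z_s-\mathbf p\rangle-\tfrac12\|\mathbf z_s-\mathbf p\|^2\Big)\le\frac{E^2}2.\tag{C.6}$$
There are at most $T/\Lambda$ such epochs, and Cauchy–Schwarz gives
$$\sum E^2\le\frac{2D^2}{T\Lambda}+4\Lambda V_T,\qquad\sum E\le\frac{2D}\Lambda+2\sqrt{TV_T}.\tag{C.7}$$

**Part (i).** By strong monotonicity and convexity of the squared norm, the left side of (C.6) is at least $\langle v_t(\mathbf p),\mathbf c-\mathbf p\rangle+\frac12\|\mathbf c-\mathbf p\|^2$. Thus $\langle v_t(\mathbf p),\mathbf p-\mathbf c\rangle\le0$ implies $\|\mathbf p-\mathbf c\|\le E$.

This applies to $\mathbf x_t^\star$ and to every point of a walk except the last. The last point is within $E/m$ of its predecessor, or within $D/T$ of $\mathbf c$ if it has none. Hence $\|\mathbf x_t-\mathbf x_t^\star\|\le4E$. Including the first epoch, (C.7) gives $\mathrm{Dist}=O(\Lambda D^2+\Lambda^2V_T)$. Take $m=1$.

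**Part (ii).** By strong convexity, the left side of (C.6) is at least $u_t(\mathbf c)-u_t(\mathbf p)$. Playing $\mathbf c$ therefore costs at most $E^2/2$.

Let $\mathbf z$ be a point of a current walk other than the last. For every round $t$ of the epoch,
$$u_t(\mathbf z)-u_t(\mathbf c)\le\langle v_t(\mathbf z),\mathbf z-\mathbf c\rangle\le\Gamma E\le E^2.$$
The last point of each of the $S$ walks costs at most an additional $G(E/m+D/T)$. The first epoch costs at most $\Lambda GD$. By (C.7) and $D\le2G$,
$$\mathrm{Util}=O\big(\Lambda GD+\Lambda^2V+SG\sqrt{TV}/m\big).$$
Substitute $m=\lceil(T/V)^{1/6}\rceil$.

**Part (iii).** Restart every $\Lambda=\lceil(T/V)^{1/3}\rceil$ rounds, and use step size $1/s$ in the $s$-th round of a block. The bound of Hazan et al. (2007) gives, on each block and for every $\mathbf p\in\mathcal X$,
$$\sum_t\Big(\langle v_t(\mathbf x_t),\mathbf x_t-\mathbf p\rangle-\tfrac12\|\mathbf x_t-\mathbf p\|^2\Big)\le\frac{G^2}2(1+\ln\Lambda).$$
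Take $\mathbf p$ to be the block's first equilibrium, and let $\Delta$ be the largest drift of $v_t$ from that round. By (2.1), each summand is at least $\frac14\|\mathbf x_t-\mathbf p\|^2-\Delta^2$, and $\|\mathbf p-\mathbf x_t^\star\|\le\Delta$. The block's error is therefore $O(G^2\ln(2T)+\Lambda\Delta^2)$.

Summing over blocks gives $O(G^2(T/\Lambda)\ln(2T)+\Lambda^2V)$, which is the stated bound. ∎
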